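# A Sharp Square-Root-Log Law for Compressive Distilled Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressive distilled sensing takes Gaussian measurements on a shrinking set of coordinates. It is known to reach the oracle error for $s$-sparse signals in $\mathbb R^n$ with $O(D^2s\log n)$ measurements, where $D$ is the dynamic range, and the dependence on $D$ has been attributed to its crude back-projection step. This paper determines how few measurements such a scheme can use when the refinement rule, the schedule and the estimator are arbitrary. If the estimate is supported on the last index set, there is a sharp threshold at $sD\sqrt{8\log(n/s)}$. Thresholded back-projection attains it, so no other rule improves the dependence on $D$, or even the constant. Without the restriction on the estimate, it pays to discard true signal components on purpose. For components of equal magnitude the threshold is then exactly $s\sqrt{2\pi\log(n/s)}$, and for general $D$ it is determined within a factor of two.**

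## I. Introduction

Consider the estimation of a vector $x\in\mathbb R^n$, with support $\mathcal S$ of size $s$, from

$$y=Ax+w, \tag{1}$$

where $A$ has $m$ rows, $\mathbb E\|A\|_F^2\le n$, and $w$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries. Write $L=\log(n/s)$. For $\mu>0$ and $D\ge1$, let $\mathcal X$ be the set of vectors having exactly $s$ nonzero entries, each satisfying $\sigma\mu\le|x_i|\le D\sigma\mu$.

With a non-adaptive Gaussian matrix, an oracle that knows $\mathcal S$ has squared error of order $s\sigma^2$. *Compressive distilled sensing* (CDS), introduced by Haupt, Baraniuk, Castro and Nowak [1] as an undersampled form of distilled sensing [2], approaches this error without the oracle. It alternates between measuring with a Gaussian matrix on an index set and deleting the indices at which the back-projection $A^Ty$ is not positive. Its guarantee is as follows.

**Lemma 1** (CDS, [1, Theorem 1])**.** *Let $s=n^{\beta/\log\log n}$ with $0<\beta<1$, let $D$ be fixed, and let $x\in\mathcal X$ be nonnegative. From $O(D^2s\log n)$ measurements, CDS obtains squared error $O(s\sigma^2\log\log\log n)$ with probability $1-o(1)$. The error is $O(s\sigma^2)$ if $\mu^2\ge C\log\log\log n$ for a suitable constant $C$.*

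The authors of [1] regard the sensitivity to $D$ as an artifact of back-projection, and they suggest refining with the LASSO or the Dantzig selector instead. This raises a question about the architecture itself. *With the best possible refinement rule, how many measurements does distillation need, and does that number still depend on $D$?*

Later work on (1) mainly addressed signal strength [3]–[5]. The procedure of Malloy and Nowak [4] is optimal in that respect up to constants, and it uses order $sL$ measurements. Lower bounds for general adaptive designs are of order $s$; see [6] and the discussion in [7]. For non-adaptive Gaussian designs, Reeves, Xu and Zadik [8] found a sharp recovery threshold at $2sL/\log(1+\mathrm{SNR})$ for sufficiently sparse binary signals. Verzelen [9] showed that drastic dimension reduction requires very strong signals when $m\ll sL$.

In a different noise model, Indyk, Price and Woodruff [10] use $O(s\log L)$ adaptive measurements by isolating components in separate hash buckets. Their observation that a smaller candidate set lets each measurement carry more bits is used here. It also underlies the $\Omega(\log\log n)$ lower bound of [11]. Their designs are not distillation designs, and none of these works determines what distillation can do.

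We show that the answer has order $sD\sqrt L$, and we find the leading constant. Section II defines the procedures, Section III states the results, and Section IV discusses their scope. Complete proofs are in the Appendix.

## II. Distillation Procedures

A *distillation procedure* operates in steps. Before step $j$ it selects an index set $\mathcal I^{(j)}\subseteq\mathcal I^{(j-1)}$, a number of rows $m^{(j)}$, and a variance $p^{(j)}$. These may be arbitrary, possibly randomized, functions of all earlier matrices and observations. It then observes $y^{(j)}=A^{(j)}x+w^{(j)}$, where $A^{(j)}$ has fresh i.i.d. $\mathcal N(0,p^{(j)})$ entries in the columns $\mathcal I^{(j)}$ and zeros elsewhere. The constraints are

$$\sum_j m^{(j)}=m,\qquad \sum_j m^{(j)}p^{(j)}|\mathcal I^{(j)}|\le n. \tag{2}$$

The estimate $\widehat x$ may be any function of the data, and $n,s,\sigma,\mu,D$ are known. We call the procedure *conservative* if $\widehat x$ vanishes outside the last index set. CDS is conservative.

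Our upper bounds use Algorithm 1. Its test compares the normalized back-projection with a threshold, as in the correlation screening of Fan and Lv [12]. Random labels allow it to abandon a prescribed fraction of the coordinates regardless of the data.

> **Algorithm 1: Distillation with thresholds and thinning.**
>
> **Input:** Integers $q\ge0$ and $K\ge1$. For $j=-q,\dots,K$: a row count $m^{(j)}$, an energy $R^{(j)}$, a threshold $\beta_j$ and a fraction $u_j$. Set $b_j=\sum_{i<j}\beta_i$.
>
> **Initialize:** $\mathcal I^{(-q)}=\{1,\dots,n\}$. Draw labels $\omega_1,\dots,\omega_n$ i.i.d. uniform on $[0,1]$.
>
> **Distillation:** For $j=-q,\dots,K$:
> 1. (Safeguard.) If $|\mathcal I^{(j)}|>3ne^{-b_j}$, replace $\mathcal I^{(j)}$ by $\emptyset$.
> 2. Draw $A^{(j)}$ with $p^{(j)}=R^{(j)}e^{b_j}/(3nm^{(j)})$, and observe $y^{(j)}$.
> 3. Form $T=(A^{(j)})^Ty^{(j)}\big/\big(\sqrt{p^{(j)}}\,\|y^{(j)}\|\big)$.
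> 4. If $j<K$, set $\mathcal I^{(j+1)}=\{i\in\mathcal I^{(j)}:T_i^2\ge2\beta_j,\ \omega_i\le u_{j+1}\}$.
>
> **Output:** All of the pairs $(y^{(j)},A^{(j)})$.

The safeguard ensures that step $j$ spends at most $R^{(j)}$ of the energy in (2).

## III. Main Results

Limits are taken as $n\to\infty$, under the standing assumption

$$s\to\infty,\qquad L\to\infty,\qquad \mu\to\infty,\qquad D\log(\mu L)=o(\sqrt L). \tag{3}$$

Thus $s$ may be any diverging sequence that is $o(n)$, $\mu$ may diverge arbitrarily slowly, and $D$ may grow almost as fast as $\sqrt L$. (If $\mu$ and $D$ are bounded, $\widehat x=0$ already has error $O(s\sigma^2)$.) Define

$$M=sD\sqrt{8L},\qquad B=\sqrt{2L}/D,$$

and note that

$$M=2sD^2B,\qquad MB=4sL,\qquad \log(D\mu L)=o(B). \tag{4}$$

We now set the inputs of Algorithm 1. Fix $\epsilon\in(0,1)$ and $K$, and choose one of two schedules for $0\le j\le K$:

- **Schedule A:** $\delta=1/\sqrt{K(K+1)}$ and $u_j=1$.
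- **Schedule B:** $\delta=1/\sqrt{2K}$ and $u_j=\prod_{0\le i<j}(1-i/K)$.

In both cases put $u_{K+1}=0$, and for $0\le j\le K$ let

$$m^{(j)}=\lceil(1+\epsilon)\delta u_jM\rceil,\qquad R^{(j)}=\frac n{2K+2},\qquad\beta_j=\delta B.$$

The steps with $j<0$ are a warm-up for weak signals. Let $q\ge0$ be the least integer with $e^q\mu^2\ge B^{3/2}$. For $-q\le j<0$ let

$$m^{(j)}=\lceil sD^2\sqrt B\rceil,\qquad R^{(j)}=n2^{-(j+q)-2},\qquad\beta_j=u_j=1.$$

These energies sum to at most $n$.

To form the estimate, let $\mathcal Z$ be the set of vectors in $\mathcal X$ whose nonzero magnitudes belong to $\{\sigma(\mu+ie^{-b_K/2}):i=0,1,\dots\}$, and let $\eta=\epsilon\delta^2/2$. Choose any $z\in\mathcal Z$ such that, for $j=1,\dots,K$,

$$\|y^{(j)}-A^{(j)}z\|^2\le3\sigma^2m^{(j)},\qquad|\mathrm{supp}(z)\cap\mathcal I^{(j)}|\ge(u_j-\eta)s. \tag{5}$$

If there is none, take $z=0$. Return $\widehat x=z_{\mathcal I^{(K)}}$ under Schedule A and $\widehat x=z_{\mathcal I^{(1)}}$ under Schedule B. Here $z_{\mathcal I}$ is $z$ with its entries outside $\mathcal I$ set to zero.

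Say that a procedure *succeeds* if $\|\widehat x-x\|^2=o(s\sigma^2)$ with probability $1-o(1)$, uniformly over $x\in\mathcal X$. Say that it *fails* if, for some constant $c>0$ and some nonnegative $x\in\mathcal X$, we have $\|\widehat x-x\|^2\ge cs\mu^2\sigma^2$ with probability $1-o(1)$. A procedure that fails misses the oracle error by an unbounded factor.

**Theorem 1.** *Assume (3) and fix $\epsilon\in(0,1)$.*

1) *Some conservative distillation procedure with $m\le(1+\epsilon)sD\sqrt{8L}$ succeeds.*
2) *Every conservative distillation procedure with $m\le(1-\epsilon)sD\sqrt{8L}$ fails.*
3) *Suppose that $\mu\ge L^{2/5}$ and that at most $k$ steps are allowed, for a fixed $k\ge2$. Then 1) and 2) hold with $8$ replaced by $8k/(k-1)$.*

**Theorem 2.** *Assume (3) and fix $\epsilon\in(0,1)$.*

1) *Some distillation procedure with $m\le(1+\epsilon)sD\sqrt{2\pi L}$ succeeds.*
2) *Every distillation procedure with $m\le(1-\epsilon)\max\{1,D/2\}\,s\sqrt{2\pi L}$ fails.*

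The upper bounds in Theorems 1 and 2 come from Schedules A and B, respectively. The lower bounds allow the index set to be recomputed after every row, for instance from the exact posterior distribution.

Here is the intuition. Interference from the other components limits the evidence about a weak component to $1/(2sD^2)$ nats per row, however small the noise is. After $t$ rows the index set can therefore have shrunk by a factor $e^b$, where $b=t/(2sD^2)$. The SNR has grown by the same factor, so the next row carries about $b/2$ nats about the support *as a whole*. These contributions sum to $m^2/(8sD^2)$, which reaches the required $sL$ at $m=M$.

Theorem 2 exploits the fact that discarded components stop interfering. They can be decoded later from the earlier rows, provided those rows carry $L$ nats for each of them. If a fraction $u$ of the support is still being measured, then $db/dt=1/(2usD^2)$ and $-sL\,du/dt=b/2$. This gives $u=e^{-(b/B)^2}$ and a total of

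$$2sD^2\int_0^\infty u\,db=sD\sqrt{2\pi L}$$

rows. Retaining the true components, which is the design principle of CDS, is therefore strictly suboptimal.

## IV. Extensions and Conclusions

Theorem 2 also has a consequence for unrestricted dynamic range. Suppose that $s,L\to\infty$ and $m=o(sL/\log L)$. Take $\mu=L^c$ for any constant $c>0$, and choose $D\ge1$ with $m/(s\sqrt L)\ll D\ll\sqrt L/\log L$. Then every distillation procedure has error $\Omega(s\sigma^2L^{2c})$ on some $s$-sparse signal. Nearly all of the saving from $sL$ to $s\sqrt L$ thus relies on a bounded dynamic range. This does not rule out a refinement that is insensitive to $D$ once order $sL$ measurements are spent.

The results have three limitations. The lower bounds concern nested index sets with equal-variance Gaussian entries, and they do not cover arbitrary adaptive designs such as those of [10]. The refinement steps are matrix–vector products, but the final search (5) is exhaustive, and we make no claim about efficient decoding. Finally, for $D>1$ the two constants in Theorem 2 differ by the factor $\min\{D,2\}$, and the exact constant there remains open.

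## V. Appendix

By rescaling, take $\sigma=1$. Let $\phi_v$ denote the $\mathcal N(0,v)$ density.

### A. Lemmata

The first lemma describes one threshold test.

**Lemma 2.** *Let $A$ have $m$ rows, with i.i.d. $\mathcal N(0,p)$ entries in the columns $\mathcal I$ and zeros elsewhere. Let $y=Ax+w$ and $T=A^Ty/(\sqrt p\|y\|)$. The $T_i$ with $i\in\mathcal I\setminus\mathcal S$ are i.i.d. $\mathcal N(0,1)$, so each has $\Pr(T_i^2\ge2\beta)\le e^{-\beta}$. For $i\in\mathcal I\cap\mathcal S$,*

$$\Pr(T_i^2<2\beta)\le\exp\left(-(\sqrt{\nu_i}-\sqrt\beta)_+^2\right),\qquad\nu_i=\frac{(m-1)x_i^2}{2(\|x_{\mathcal I}\|^2+1/p)}.$$

*Proof:* The columns outside $\mathcal S$ are independent of $y$, which gives the first claim. For the second, assume by symmetry that $x_i>0$. Put $v=1+p\|x_{\mathcal I}\|^2$, $\rho=x_i\sqrt{p/v}$ and $\xi=y/\sqrt v$. The $i$th column of $A/\sqrt p$ equals $\rho\xi+\sqrt{1-\rho^2}\,\xi'$, where $\xi$ and $\xi'$ are independent standard Gaussian vectors. Hence

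$$T_i=\rho\|\xi\|+\sqrt{1-\rho^2}\,Z,$$

where $Z\sim\mathcal N(0,1)$ is independent of $\xi$. This is a 1-Lipschitz function of $(\xi,Z)$ with mean at least $\rho\sqrt{m-1}=\sqrt{2\nu_i}$. Gaussian concentration gives the bound. ∎

The next two lemmata concern an arbitrary distillation procedure. Number its rows $a_1,\dots,a_m$, and let $y_t$, $\mathcal I_t$ and $p_t$ be the observation, index set and variance of row $t$.

Fix $s$ disjoint blocks of $N=\lfloor n/s\rfloor$ coordinates, and amplitudes $\alpha_1,\dots,\alpha_s\in\{\mu,D\mu\}$. A configuration $\mathbf j=(j_1,\dots,j_s)$ selects one coordinate in each block, and $x(\mathbf j)$ has value $\alpha_l$ at $j_l$ and zero elsewhere. The signal is $x=x(\mathbf J)$, with $\mathbf J$ uniformly random. For $U\subseteq[s]$, let $x^U$ be the part of $x$ in the blocks $U$. Define

$$\mathcal A_t=\{l:J_l\in\mathcal I_t\},\qquad\mathcal A_{m+1}=\emptyset,\qquad v_t(U)=1+p_t\sum_{l\in\mathcal A_t\setminus U}\alpha_l^2,$$

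$$\ell_t(U)=\prod_{r\le t}\frac{\phi_{v_r(U)}(y_r-\langle a_r,x^U\rangle)}{\phi_{v_r(\emptyset)}(y_r)},\qquad C_t(U)=\frac12\sum_{r\le t}\log\frac{v_r(\emptyset)}{v_r(U)},$$

and $F_t=C_t([s])$.

Information densities for subsets of the support are standard in non-adaptive analyses [13]. The comparison below with a law under which the observations are independent of the rows, and the decomposition by overlap, follow the approach of [8]. The additional difficulty here is that the variances depend on both the data and the unknown signal.

**Lemma 3.** *For fixed $t$, $U$, $\lambda\in(0,1]$ and $h>0$, with probability at least $1-e^{-h}$,*

$$\log\ell_t(U)\le(1+\lambda)C_t(U)+h/\lambda.$$

*Proof:* We have $\log\ell_t(U)-C_t(U)=\sum_{r\le t}(\xi_r^2-\xi_r'^2)/2$, where

$$\xi_r=\frac{y_r}{\sqrt{v_r(\emptyset)}},\qquad \xi_r'=\frac{y_r-\langle a_r,x^U\rangle}{\sqrt{v_r(U)}}.$$

Given $\mathbf J$ and the past, these are jointly Gaussian standard variables with correlation $c_r=\sqrt{v_r(U)/v_r(\emptyset)}$. The $r$th summand is therefore distributed as $\sqrt{1-c_r^2}\,ZZ'$, with $Z,Z'$ independent standard normals. Its moment generating function at $\lambda$ is

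$$\left(1-\lambda^2(1-c_r^2)\right)^{-1/2}\le c_r^{-\lambda^2},$$

by Bernoulli's inequality. Thus $\exp\{\lambda(\log\ell_t(U)-C_t(U))-\lambda^2C_t(U)\}$ has mean at most one. Apply Markov's inequality. ∎

Let $\widehat J_l$ be a coordinate of block $l$ at which $|\widehat x_i|$ is largest. The next lemma bounds both the number of discarded components that can be recovered and the rate at which the index set can shrink.

**Lemma 4.** *Let $h=3\log\binom{m+s}s+2s$ and $\lambda\in(0,1]$. With probability at least $1-4(2/e^2)^s$, the following hold for all $0\le t\le m$.*

*(a) The set $V=\{l\notin\mathcal A_{t+1}:\widehat J_l=J_l\}$ satisfies $|V|\log N\le(1+\lambda)F_t+2h/\lambda$.*

*(b) Every nonempty $W\subseteq\mathcal A_{t+1}$ satisfies*

$$|W|\log\frac{|W|N}{|\mathcal I_{t+1}|}\le\max_{U\supseteq W}\big\{(1+\lambda)C_t(U)-|U\setminus W|\log N\big\}+\frac{4h}\lambda.$$

*Proof:* The *profile* of $\mathbf j$ is the sequence $\big(\sum_l\alpha_l^2\mathbf 1\{j_l\in\mathcal I_r\}\big)_{r\le t}$. Since the index sets are nested, a profile is determined by two nonincreasing sequences in $\{0,\dots,s\}$. So there are at most $(m+1)\binom{m+s}s^2\le\binom{m+s}s^3$ pairs consisting of a time $t$ and a possible profile $\mathbf e=(e_1,\dots,e_t)$. Fix such a pair, and let $\chi(\mathbf j)$ be the indicator that $\mathbf j$ has profile $\mathbf e$. For each $\mathbf j$, this is a function of the procedure's record.

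*(a)* Fix $V\subseteq[s]$. Define a law $Q'$ by running the same procedure with the same prior, but drawing

$$y_r\sim\mathcal N(0,1+p_re_r)\ \text{ for }r\le t,\qquad y_r\sim\mathcal N(\langle a_r,x^{V^c}\rangle,1)\ \text{ for }r>t.$$

Under $Q'$ the record is independent of $\mathbf J_V$, so $Q'(\widehat{\mathbf J}_V=\mathbf J_V)=N^{-|V|}$.

On the event $\{\chi(\mathbf J)=1,\ V\cap\mathcal A_{t+1}=\emptyset\}$, the rows after $t$ vanish at the coordinates $\mathbf J_V$. On this event, therefore, the density of the true law with respect to $Q'$ is $\ell_t([s])$. Hence

$$\Pr\left(\chi(\mathbf J)=1,\ V\cap\mathcal A_{t+1}=\emptyset,\ \widehat{\mathbf J}_V=\mathbf J_V,\ \ell_t([s])\le e^{-h}N^{|V|}\right)\le e^{-h}. \tag{6}$$

Outside these events and the exceptional events of Lemma 3, (a) holds.

*(b)* Fix a nonempty $W$, and let $t<m$. Let $Q$ be the law of the record up to row $t$ under $Q'$. Given $\mathbf J=\mathbf j$, the true law of this record has $Q$-density

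$$G(\mathbf j)=\prod_{r\le t}\frac{\phi_1(y_r-\langle a_r,x(\mathbf j)\rangle)}{\phi_{1+p_re_r}(y_r)}.$$

Define

$$\Lambda(\mathbf j_W)=N^{-(s-|W|)}\sum_{\mathbf j':\,\mathbf j'_W=\mathbf j_W}\chi(\mathbf j')G(\mathbf j').$$

Let $\varpi$ be the fraction of the $N^{|W|}$ tuples $\mathbf j_W$ that lie in $\mathcal I_{t+1}$. By the arithmetic–geometric mean inequality, $\varpi\le(|\mathcal I_{t+1}|/(|W|N))^{|W|}$. A change of measure gives

$$\begin{aligned}&\Pr\left(\chi(\mathbf J)=1,\ W\subseteq\mathcal A_{t+1},\ \varpi\Lambda(\mathbf J_W)\le e^{-h}\right)\\&\qquad=\mathbb E_Q\Big[N^{-|W|}\sum_{\mathbf j_W\text{ in }\mathcal I_{t+1}}\Lambda(\mathbf j_W)\,\mathbf 1\{\varpi\Lambda(\mathbf j_W)\le e^{-h}\}\Big]\le e^{-h}.\end{aligned} \tag{7}$$

We next bound $\Lambda(\mathbf J_W)$ from above. For a configuration $\mathbf j'$, let $U=U(\mathbf j')=\{l:j'_l=J_l\}$, and put

$$v'_r=1+p_r\sum_{l\notin U}\alpha_l^2\mathbf 1\{j'_l\in\mathcal I_r\},\qquad\Xi(\mathbf j')=\prod_{r\le t}\frac{\phi_1(y_r-\langle a_r,x(\mathbf j')\rangle)}{\phi_{v'_r}(y_r-\langle a_r,x^U\rangle)}.$$

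Condition on $\mathbf J$, the past, $w_r$, and the entries of $a_r$ on the true support. Then $\sum_{l\notin U}\alpha_la_{r,j'_l}$ is $\mathcal N(0,v'_r-1)$, so the $r$th factor has conditional mean one. Thus $\mathbb E[\Xi(\mathbf j')\mid\mathbf J]=1$. Each $U$ arises from at most $N^{s-|U|}$ configurations. By Markov's inequality, with probability at least $1-e^{-h}$,

$$\sum_{\mathbf j'}N^{-(s-|U(\mathbf j')|)}\,\Xi(\mathbf j')\le2^se^h. \tag{8}$$

If $\chi(\mathbf J)=\chi(\mathbf j')=1$, the two configurations have the same profile and agree on $U$. Then $v'_r=v_r(U)$, and so $G(\mathbf j')=\Xi(\mathbf j')\ell_t(U)$. When $\chi(\mathbf J)=1$, (8) therefore gives

$$\Lambda(\mathbf J_W)\le2^se^h\max_{U\supseteq W}N^{-|U\setminus W|}\ell_t(U).$$

Combining this with (7) and Lemma 3 gives (b), because $2h+s+h/\lambda\le4h/\lambda$.

Finally, take a union bound in (6), (7), (8) and Lemma 3, over all $(t,\mathbf e)$ and all subsets of $[s]$. The total probability is at most $4\binom{m+s}s^32^se^{-h}=4(2/e^2)^s$. ∎

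### B. Proof of the Upper Bounds

Constants in this subsection may depend on $\epsilon$ and $K$. All estimates are uniform over $x\in\mathcal X$.

*1) Number of rows.* Since $q=O(\log B)$, the warm-up uses $O(sD^2\sqrt B\log B)=o(M)$ rows. Thus

$$m=(1+\epsilon+o(1))\,M\,\delta\sum_{j=0}^Ku_j.$$

For Schedule A, $\delta\sum_ju_j=\sqrt{(K+1)/K}$. If $\mu\ge L^{2/5}$, then $q=0$ for large $n$, and there are $k=K+1$ steps. For Schedule B, $u_j\le e^{-(j-1)^2/(2K)}$ when $j\ge1$, so

$$\delta\sum_ju_j\le\frac{2+\sqrt{\pi K/2}}{\sqrt{2K}}=\frac{\sqrt\pi}2+\sqrt{\frac2K}.$$

Since $\epsilon$ and $K$ are arbitrary, these are the claimed counts. Both schedules also satisfy

$$\Sigma_j:=2\delta^2\sum_{i=1}^jiu_i\ge1-u_{j+1},\qquad1\le j\le K. \tag{9}$$

For Schedule A this is immediate. For Schedule B it follows from $u_i-u_{i+1}=2\delta^2iu_i$.

*2) Size of the index sets.* Consider the algorithm without its safeguard. By Lemma 2, $|\mathcal I^{(j)}\setminus\mathcal S|$ is binomial with mean at most $ne^{-b_j}$. By Chebyshev's inequality it exceeds $2ne^{-b_j}$ with probability at most $e^{b_j}/n$. Since $b_j=O(B)=o(L)$, these probabilities sum to $o(1)$, and also $s\le ne^{-b_j}$. The safeguard is thus used with probability $o(1)$, and we may analyze the algorithm without it.

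*3) Components lost to the tests.* Condition on the labels. With probability $1-o(1)$, each set $\mathcal S_j=\{i\in\mathcal S:\omega_i\le u_j\}$ has size $(u_j+o(1))s$. Let $\mathcal E$ be the set of support indices that fail a threshold test while still being measured. Then $\mathcal S_j\setminus\mathcal E\subseteq\mathcal S\cap\mathcal I^{(j)}\subseteq\mathcal S_j$.

In warm-up step $j=l-q$ we have $p^{(j)}=(e/2)^l/(12m^{(j)})$. Lemma 2 then applies with

$$\nu_i\ge2c\,x_i^2\min\{\sqrt B/\mu^2,(e/2)^l\}$$

for a constant $c>0$. Since $(\sqrt\nu-1)_+^2\ge\nu/2-1$, the expected energy lost from coordinate $i$ during the warm-up is at most

$$e\,x_i^2\Big(q\,e^{-c\sqrt Bx_i^2/\mu^2}+\sum_{l\ge0}e^{-c(e/2)^lx_i^2}\Big).$$

For large $n$, the maximum of this expression over $x_i^2\ge\mu^2$ is at $x_i^2=\mu^2$. It is $o(1)$ there, because $\mu\to\infty$ and because $q>0$ implies $\mu^2<B^{3/2}$.

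In a step $j\ge0$, the choice of $q$ gives $1/p^{(j)}=O(Me^{-q})=o(sD^2\mu^2)$. Also $\|x_{\mathcal I^{(j)}}\|^2\le(u_j+o(1))sD^2\mu^2$. Therefore $\nu_i\ge(1+\epsilon-o(1))\delta B$, and a support index fails the test with probability $e^{-\Omega(B)}$. By (4), $D^2\mu^2e^{-\Omega(B)}=o(1)$.

By Markov's inequality, with probability $1-o(1)$,

$$\|x_{\mathcal E}\|^2=o(s),\qquad|\mathcal S\cap\mathcal I^{(j)}|\ge(u_j-o(1))s\quad(1\le j\le K). \tag{10}$$

*4) Existence of a solution to (5).* Round the magnitudes of $x$ down to obtain $\bar x\in\mathcal Z$ with $\|x-\bar x\|^2\le se^{-b_K}$. Given the earlier steps, $y^{(j)}-A^{(j)}\bar x$ has i.i.d. centered Gaussian entries of variance at most $1+s/m^{(j)}\le2$. Together with (10), this shows that $\bar x$ satisfies (5) with probability $1-o(1)$.

*5) Accuracy of every solution.* Suppose that $z$ satisfies (5) but $\|(z-x)_{\mathcal I^{(1)}}\|^2>s/B$. Let $j\le K$ be the largest index with $\|(z-x)_{\mathcal I^{(j)}}\|^2>s/B$. We claim that

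$$|\mathrm{supp}(z)\setminus\mathcal S|\le d_j:=(1-u_{j+1}+2\eta)s. \tag{11}$$

This is trivial for $j=K$. For $j<K$, maximality of $j$ shows that at most $s/(B\mu^2)\le\eta s$ of these indices lie in $\mathcal I^{(j+1)}$. By (5), at most $(1-u_{j+1}+\eta)s$ of them lie outside it.

Each nonzero entry of a vector in $\mathcal Z$ has $e^{O(B)}$ possible values. So at most $2^s(en/d_j)^{d_j}e^{O(sB)}$ vectors satisfy (11). For each of them, the list $\Delta_i=(z-x)_{\mathcal I^{(i)}}$, $1\le i\le j$, has at most $2^{2sK}$ possible values. The list therefore belongs to a deterministic family of $\exp(d_jL+o(sL))$ lists. By nestedness we may keep only those with $\|\Delta_i\|^2>s/B$ for every $i\le j$.

Generate $A^{(i)}$ by zeroing columns of $\sqrt{p^{(i)}}H^{(i)}$, where the standard Gaussian matrices $H^{(i)}$ are drawn in advance. For a fixed list, the vectors $w^{(i)}-\sqrt{p^{(i)}}H^{(i)}\Delta_i$ are independent. The entries of the $i$th vector are i.i.d. centered Gaussians with variance at least

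$$p^{(i)}s/B=\Omega(e^{i\delta B}/L),$$

which is at least $e^{i\delta B-o(B)}$ by (4). We use the bound $\Pr(\chi_r^2\le\tau r)\le(e\tau)^{r/2}$. The probability that these vectors all meet the norm conditions in (5) is then at most

$$\exp\Big(-\sum_{i=1}^j\frac{m^{(i)}}2\big(i\delta B-o(B)\big)\Big)\le\exp\big(-(1+\epsilon)\Sigma_jsL+o(sL)\big).$$

By (9) and $\Sigma_j\ge2\delta^2$, we have $(1+\epsilon)\Sigma_j-d_j/s\ge\epsilon\delta^2$. The union bound over lists and over $j$ is therefore $o(1)$.

With probability $1-o(1)$, then, every solution satisfies $\|(z-x)_{\mathcal I^{(1)}}\|^2\le s/B$. Under either schedule this gives $\|\widehat x-x\|^2\le s/B+\|x_{\mathcal E}\|^2=o(s)$. ∎

### C. Proof of the Lower Bounds

In every case $m\le2M$, so $h=O(s\log L)=o(sB)$ in Lemma 4. Take $\lambda=\sqrt{h/(sB)}$. Then $\lambda=o(1)$ and $h/\lambda=o(sB)$.

Fix $\gamma\in(0,1/20)$. Suppose that the conclusions of Lemma 4 hold and that

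$$\|\widehat x-x\|^2\le\gamma s\mu^2/2. \tag{12}$$

We will deduce a deterministic lower bound on $m$. Below that bound, (12) must have probability $o(1)$ under the prior, and hence for some fixed signal. Put

$$f_t=\frac{F_t}{sL},\qquad\theta_t=\frac1B\log\frac n{|\mathcal I_t|}.$$

*1) Discarded components.* A block with $\widehat J_l\ne J_l$ contributes at least $\mu^2/2$ to the squared error, so there are at most $\gamma s$ such blocks. For large $n$, Lemma 4(a) gives

$$|\mathcal A_{t+1}|\ge(1-2\gamma-f_t)s,\qquad0\le t\le m. \tag{13}$$

In particular, $f_m\ge1-2\gamma$.

*2) Energy.* Let $R_r=p_r|\mathcal I_r|$. Then $v_r(\emptyset)\le e^{B\theta_r}(1+sD^2\mu^2R_r/n)$. By concavity, (2) and (4),

$$\sum_{r\le m}\log\Big(1+\frac{sD^2\mu^2R_r}n\Big)\le m\log\Big(1+\frac{sD^2\mu^2}m\Big)\le2M\log(1+\mu^2)=o(sL).$$

Consequently

$$f_t\le\frac2M\sum_{r\le t}\theta_r+o(1). \tag{14}$$

*3) Choice of amplitudes.* We use three priors. In each, the stated number of blocks have amplitude $\mu$, and the rest have amplitude $D\mu$.

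| Case | Procedures | Blocks of amplitude $\mu$ | $\kappa$ | $\psi(f)$ |
|---|---|---|---|---|
| I | conservative | $\lceil3\gamma s\rceil$ | $1$ | $1-5\gamma$ |
| II | all, with $D=1$ | $s$ | $1$ | $\kappa-f-4\gamma$ |
| III | all | $\lceil s/2\rceil$ | $1/2$ | $\kappa-f-4\gamma$ |

Set $f^*=\kappa-7\gamma$, and let $t^*\le m$ be the first time at which $f_t>f^*$. For every $t<t^*$ there is a set $W\subseteq\mathcal A_{t+1}$ of $\lceil\gamma s\rceil$ blocks of amplitude $\mu$ such that, for all $1\le r\le t$,

$$\#\{l\in\mathcal A_r\setminus W:\alpha_l=D\mu\}\ge\psi(f_{r-1})s\ge3\gamma s. \tag{15}$$

In Cases II and III this follows from (13). In Case I it follows from (12), which for a conservative procedure forces $|\mathcal A_m|\ge(1-\gamma)s$.

*4) Rate of shrinkage.* For such $t$ and $W$, we claim that the maximum in Lemma 4(b) is attained at $U=W$, where its value is nonnegative.

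Suppose first that $|U\setminus W|\le\gamma s$. By (15), $\mathcal A_r\setminus U$ contains at least $2\gamma s$ blocks of amplitude $D\mu$. Therefore

$$C_t(U)-C_t(W)\le\frac{m|U\setminus W|}{4\gamma s}=o(L)\,|U\setminus W|,$$

and $U$ does no better than $W$.

Suppose next that $|U\setminus W|>\gamma s$. The rows $r\le t$ with $|\mathcal A_r\setminus U|\ge\gamma s$ form an initial segment $1,\dots,t_0$, possibly empty. Each of them has $v_r(\emptyset)/v_r(U)\le D^2/\gamma$, and $m\log(D^2/\gamma)=o(sL)$. Thus

$$C_t(U)\le F_t-F_{t_0}+o(sL).$$

If $t_0=t$, the expression being maximized is at most $(-\gamma+o(1))sL<0$. If $t_0<t$, then $|U|>|\mathcal A_{t_0+1}|-\gamma s$, and (13) gives $|U\setminus W|\ge(1-5\gamma-f_{t_0})s$. The expression is then at most

$$\big(f_t-f_{t_0}-(1-5\gamma-f_{t_0})+o(1)\big)sL,$$

which is negative because $f_t\le1-7\gamma$. This proves the claim.

By (15),

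$$C_t(W)\le\frac{|W|}{2sD^2}\sum_{r=1}^t\frac1{\psi(f_{r-1})}.$$

The left side of Lemma 4(b) equals $|W|(B\theta_{t+1}-O(1))$. Dividing by $|W|B$ gives

$$\theta_{t+1}\le\frac1M\sum_{r=1}^t\frac1{\psi(f_{r-1})}+o(1),\qquad0\le t<t^*. \tag{16}$$

*5) Comparison with a differential equation.* Let $\iota=\iota_n>0$ be a deterministic sequence that tends to zero and bounds the error terms in (14) and (16). Redefine $\psi$ to be constant beyond $f^*$, and solve

$$\bar f'=2\bar\theta,\qquad\bar\theta'=1/\psi(\bar f),\qquad\bar f(0)=\bar\theta(0)=\iota.$$

The functions $\bar f$, $\bar\theta$ and $1/\psi$ are nondecreasing. By induction on $t\le t^*$, comparing the sums in (14) and (16) with integrals gives

$$\theta_t\le\bar\theta\big((t-1)/M\big),\qquad f_t\le\bar f(t/M).$$

Hence $\bar f(m/M)>f^*$.

Let $\Psi(f)=\int_0^fdg/\psi(g)$. Along the solution, $\bar\theta^2=\iota^2+\Psi(\bar f)-\Psi(\iota)$. This is at most $\Psi(\bar f)$, since $\psi\le1$ and $\iota\le1$. It follows that

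$$\frac mM\ge\int_\iota^{f^*}\frac{df}{2\sqrt{\Psi(f)}}.$$

Let $n\to\infty$ and then $\gamma\to0$. By monotone convergence the right side tends to $\int_0^1df/(2\sqrt f)=1$ in Case I. In Cases II and III it tends to

$$\int_0^\kappa\frac{df}{2\sqrt{\log(\kappa/(\kappa-f))}}=\frac{\kappa\sqrt\pi}2.$$

Choosing $\gamma$ small in terms of $\epsilon$ proves part 2) of both theorems. Case II applies for every $D$, because the class $\mathcal X$ with $D=1$ is contained in all the others.

*6) A fixed number of steps.* In Case I, suppose that the steps have lengths $m^{(1)},\dots,m^{(k)}$. The index set is constant within a step. If row $t\le t^*$ belongs to step $j$, then (16), applied at the first row of that step, gives

$$\theta_t\le\frac{\sum_{i<j}m^{(i)}}{(1-5\gamma)M}+o(1).$$

By (14) and the Cauchy–Schwarz inequality,

$$1-7\gamma<f_{t^*}\le\frac{2\sum_{i<j}m^{(i)}m^{(j)}}{(1-5\gamma)M^2}+o(1)\le\frac{(1-1/k)\,m^2}{(1-5\gamma)M^2}+o(1).$$

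Taking $\gamma$ small gives the lower bound in part 3) of Theorem 1. ∎
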